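# A sharp convex distance inequality for symmetric subsets of the cube, and the limits of Monte-Carlo Rademacher bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every nonempty symmetric set $A=-A\subseteq\{-1,1\}^m$ satisfies $\Pr(A)\,\mathbb E\exp(\mathrm{dist}(\sigma,\mathrm{conv}A)^2/4)\le1$ under the uniform distribution. This doubles the exponent of Talagrand's inequality for general sets, and $1/4$ is optimal. It follows that, for bounding a Rademacher supremum *with absolute value*, one Monte-Carlo trial gives the same optimal worst-case tail constant as the exact empirical Rademacher average.

We also study the error term $\sqrt{4W\ln(1/\delta)/(nm)}$ of Cousins and Riondato for estimating that average from $n$ trials, where $W$ is the empirical wimpy variance. Without the absolute value, the constant $4$ is optimal. With it, the constant is at most $3$, tends to $2$ as $n/\ln(1/\delta)\to\infty$, and cannot be smaller than $2$. Its best value for fixed $n$ remains open.

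## 1 Introduction

The *Empirical Rademacher Average (ERA)* is the main ingredient of many sample-dependent uniform convergence bounds, and in practice it must be estimated by simulation. Let $\mathcal F$ be a countable, uniformly bounded family of real functions on a domain $\mathcal X$, and fix a sample $\boldsymbol x\in\mathcal X^m$. For $y\in\mathbb R^m$, let

$$\mathsf Z(y)\doteq\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m y_if(x_i)\Big| .$$

Let $\sigma,\sigma_1,\dots,\sigma_n$ be independent and uniform on $\{-1,1\}^m$. The ERA and its *Monte-Carlo estimate (MC-ERA)* are

$$\hat{\mathsf R}_m(\mathcal F)\doteq\mathbb E[\mathsf Z(\sigma)],\qquad \hat{\mathsf R}^n_m(\mathcal F)\doteq\frac1n\sum_{j=1}^n\mathsf Z(\sigma_j).$$

The fluctuations of $\mathsf Z$ are measured by the *raw empirical wimpy variance*

$$\widehat{\mathsf W}^{\mathsf r}(\mathcal F)\doteq\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^mf(x_i)^2 .$$

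We write $v\doteq\widehat{\mathsf W}^{\mathsf r}(\mathcal F)/m$ and, for $\delta\in(0,1)$, $\ell\doteq\ln(1/\delta)$. The function $\mathsf Z$ is convex, even, and $\sqrt v$-Lipschitz for the Euclidean norm $\|\cdot\|$.

Cousins and Riondato [5, Thm. 5] use an inequality of Samson [13] to show that, with probability at least $1-\delta$,

$$\hat{\mathsf R}_m(\mathcal F)\le\hat{\mathsf R}^n_m(\mathcal F)+\frac{2\hat q\,\ell}{3nm}+\sqrt{\frac{4v\ell}{n}},\qquad \hat q\doteq\sup_{f,i}|f(x_i)| .\tag{1}$$

They apply (1) to the *empirical centralization* $\hat{\mathsf C}_{\boldsymbol x}(\mathcal F)$, obtained by subtracting from each $f$ its sample mean $\hat{\mathbb E}_{\boldsymbol x}[f]$. The raw variance then becomes the largest sample variance $\widehat{\mathsf W}(\mathcal F)\doteq\widehat{\mathsf W}^{\mathsf r}(\hat{\mathsf C}_{\boldsymbol x}(\mathcal F))$. Pellegrina [12] removes the term in $\hat q$ and keeps the constant $4$. Maillard and Saumard [9] prove related bounds for permuted weights, with larger constants.

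The proof of (1) makes no essential use of the absolute value, and [5] notes that it can be dropped. We show that the absolute value decides whether the constant can be improved.

**Contributions.** Our main result is the optimal form of Talagrand's convex distance inequality for symmetric subsets of the cube (Thm. 1). It bounds the excess of a Rademacher supremum over the MC-ERA, with a constant that does not depend on $n$ and is optimal for every $n$ (Thm. 2). We also lower the constant in (1) to $3$, and asymptotically to $2$ (Thm. 3). Two explicit families show that $2$ cannot be beaten, and that $4$ cannot be beaten without the absolute value (Thm. 4). For symmetrically distributed data, we obtain a uniform convergence bound with no range term and no Monte-Carlo error term (Coro. 1). All proofs are in Appendix A.

## 2 Symmetry and convex distance

For nonempty $A\subseteq\{-1,1\}^m$, let $d_A(y)$ be the Euclidean distance from $y$ to the convex hull of $A$. Talagrand [14] proves that

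$$\Pr(A)\;\mathbb E\,e^{d_A(\sigma)^2/8}\le1,\tag{2}$$

and Maurey [11] gives a version for convex functions. The exponent $1/8$ can be raised to $\alpha/(4\alpha+4)$ if $\Pr(A)$ is replaced by $\Pr(A)^\alpha$, for $\alpha\ge1$ [15, Sect. 4.3]. For symmetric sets, we obtain the limiting exponent $1/4$ already at $\alpha=1$.

**Theorem 1.** *Let $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex, even, and finite at some point of $\{-1,1\}^m$. Let $Q\Phi(s)\doteq\inf_{y\in\mathbb R^m}\{\Phi(y)+\frac14\|s-y\|^2\}$. Then*

$$\mathbb E\,e^{Q\Phi(\sigma)}\;\mathbb E\,e^{-\Phi(\sigma)}\le1.\tag{3}$$

*In particular, for every nonempty $A=-A\subseteq\{-1,1\}^m$,*

$$\Pr(A)\;\mathbb E\,e^{d_A(\sigma)^2/4}\le1.\tag{4}$$

Both the constant and the symmetry assumption are necessary (Coro. 2).

For the Gaussian measure, a factor-two gain under symmetry is known. It is a form of the Blaschke–Santaló inequality [2, 8], whose transport formulation is due to Fathi [6]. To our knowledge, Thm. 1 is the first such result for convex distance on the cube.

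**Couplings.** We use Marton's transportation method [10]. Let $\mathsf H(\nu)$ be the relative entropy of a law $\nu$ on $\{-1,1\}^m$ with respect to the uniform law. Call $\nu$ *even* if $\nu(s)=\nu(-s)$ for all $s$. For a pair $(X,Y)$ of random sign vectors, let

$$p_i\doteq\Pr(Y_i\ne X_i\mid X),\qquad\text{so that}\qquad\|X-\mathbb E[Y\mid X]\|^2=4\sum_{i=1}^mp_i^2.\tag{5}$$

**Lemma 1.** *Let $\nu$ be an even law and $\eta$ any law on $\{-1,1\}^m$. There is a coupling of $X\sim\eta$ and $Y\sim\nu$ such that*

$$\sum_{i=1}^m\mathbb E[p_i^2]\le\mathsf H(\nu)+\mathsf H(\eta).$$

The usual coupling generates the coordinates of $X$ and $Y$ in the same order. We generate them from the same randomness in *opposite* orders. The conditional biases of $X_i$ and $Y_i$ are then independent, and evenness removes their interaction. The idea of reversing time comes from the proof of the Gaussian inequality by Courtade, Fathi and Mikulincer [4]. On the cube, we must also handle the conditioning on the whole of $X$ in (5), and a one-coordinate cost that is not quadratic.

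When $X$ is uniform, a *random* order does better.

**Lemma 2.** *Let $\nu$ be even. There is a coupling of a uniform $X$ and $Y\sim\nu$ such that*

$$\sum_{i=1}^m\mathbb E[p_i^2]\le\tfrac34\,\mathsf H(\nu).$$

## 3 Monte-Carlo bounds

Theorems 2 and 3 hold for every family, so they also hold for $\hat{\mathsf C}_{\boldsymbol x}(\mathcal F)$, with $v=\widehat{\mathsf W}(\mathcal F)/m$.

**Bounding a Rademacher supremum.** When the ERA is known, the logarithmic Sobolev inequality gives $\mathsf Z(\sigma)\le\hat{\mathsf R}_m(\mathcal F)+\sqrt{4v\ell}$ with probability at least $1-\delta$ [3, Ch. 5]. Adding the variance factor of (1) to account for estimation raises the constant to $4(1+1/n)$. Theorem 1 removes this increase.

**Theorem 2.** *For every $\lambda\ge0$, it holds that $\mathbb E\,e^{\lambda\mathsf Z(\sigma)}\,\mathbb E\,e^{-\lambda\mathsf Z(\sigma)}\le e^{\lambda^2v}$. Consequently, for every $n\ge1$, with probability at least $1-\delta$ over $\sigma,\sigma_1,\dots,\sigma_n$,*

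$$\mathsf Z(\sigma)\le\hat{\mathsf R}^n_m(\mathcal F)+\sqrt{4v\ell}.$$

**Bounding the ERA.** The next result improves (1) for all values of the parameters.

**Theorem 3.** *For every $n\ge1$, with probability at least $1-\delta$ over $\sigma_1,\dots,\sigma_n$,*

$$\hat{\mathsf R}_m(\mathcal F)\le\hat{\mathsf R}^n_m(\mathcal F)+\sqrt v\,\min\left\{\sqrt{\frac{3\ell}n},\ \sqrt{\frac{2\ell}n}+\frac{2\ell}n\right\}.$$

The first term in the minimum comes from Lemma 2. The second also uses the bound $\mathrm{Var}\,\mathsf Z(\sigma)\le v$. That variance bound is not new: it follows from the Poincaré inequality for even functions used by Latała and Oleszkiewicz [7].

**Bounding the supremum deviation.** Now let $\boldsymbol x$ be an i.i.d. sample from a distribution $\mathcal D$, and let

$$\mathsf{SD}\doteq\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f]\big| .$$

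Call $(\mathcal F,\mathcal D)$ *symmetric* if, for $x\sim\mathcal D$, the vector $(f(x)-\mathbb E_{\mathcal D}[f])_{f\in\mathcal F}$ has the same law as its negative. This setting was studied by Arlot, Blanchard and Roquain [1]. It covers linear functions of a vector distributed symmetrically about an unknown mean. It also covers the two-sample differences $f(x)-f(x')$ under $\mathcal D\times\mathcal D$, for any $\mathcal D$.

**Corollary 1.** *Let $(\mathcal F,\mathcal D)$ be symmetric, and let $\beta\doteq\frac1n\sum_{j=1}^n|\frac1m\sum_{i=1}^m\sigma_{j,i}|$. With probability at least $1-\delta$ over the sample and the signs,*

$$\left(1-\beta-\sqrt{\frac{4\ell}m}\right)\mathsf{SD}\le\hat{\mathsf R}^n_m(\hat{\mathsf C}_{\boldsymbol x}(\mathcal F))+\sqrt{\frac{4\widehat{\mathsf W}(\mathcal F)\,\ell}m}.$$

The quantity $\beta$ is observable and has mean at most $1/\sqrt m$. We do not claim that the constants in this corollary are optimal.

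## 4 Lower bounds

**Function families.** Let $k\ge8$, $K\doteq\lceil k/2+k^{2/3}\rceil$, and $m\doteq k^2$. Take a sample of $m$ distinct points, and identify each function with its vector of values. With $e_1,\dots,e_m$ the standard basis and $[k]=\{1,\dots,k\}$, define

$$\mathcal A_k\doteq\Big\{\sum_{i\in S}e_i:\ S\subseteq[k],\ |S|=K\Big\},$$

$$\mathcal B_k\doteq\Big\{\sum_{i\in S}s_i(e_{2i-1}-e_{2i}):\ S\subseteq[k],\ |S|=K,\ s\in\{-1,1\}^S\Big\}.$$

Let $\mathsf Z^+$ be defined as $\mathsf Z$, but without the absolute value. Let $g$ be a standard normal variable.

**Lemma 3.** *As $k\to\infty$, the following limits hold in distribution, both for the families and for their empirical centralizations.*

1. *For $\mathcal A_k$: $\ (\mathsf Z^+(\sigma)-\mathbb E\mathsf Z^+(\sigma))/\sqrt v\to\sqrt2\,g$.*
2. *For $\mathcal A_k$: $\ (\mathsf Z(\sigma)-\mathbb E\mathsf Z(\sigma))/\sqrt v\to\sqrt2\,(|g|-\mathbb E|g|)$.*
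3. *For $\mathcal B_k$: $\ (\mathsf Z(\sigma)-\mathbb E\mathsf Z(\sigma))/\sqrt v\to g$.*

*In all cases, $\hat q/(m\sqrt v)\to0$.*

**Results.** These limits give lower bounds on the constants, even if a range term like the one in (1) is allowed.

**Theorem 4.** *Fix $n\ge1$, $C\ge0$, a row of the table, and $0<c<c_0$. For every sufficiently small $\delta$, there are a sample and a finite, empirically centralized family such that*

$$\Pr\Big(\Delta>\sqrt{c\,v\ell}+C\hat q\ell/m\Big)>\delta .$$

| | Deviation $\Delta$ | $c_0$ |
|---|---|---|
| (a) | $\mathsf Z(\sigma)-\hat{\mathsf R}^n_m$ | $4$ |
| (b) | $\mathsf Z(\sigma)-\hat{\mathsf R}_m$ | $4$ |
| (c) | $\hat{\mathsf R}_m-\hat{\mathsf R}^n_m$ | $2/n$ |
| (d) | $\mathsf Z^+(\sigma)-\frac1n\sum_j\mathsf Z^+(\sigma_j)$ | $4(1+1/n)$ |
| (e) | $\mathbb E\mathsf Z^+(\sigma)-\frac1n\sum_j\mathsf Z^+(\sigma_j)$ | $4/n$ |

*The threshold for $\delta$ depends only on $c/c_0$.*

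Rows (a) and (b) show that the constant in Thm. 2 is optimal, and that exact knowledge of the ERA would not improve it. Row (c) shows that the leading constant of Thm. 3 is optimal when $1\ll\ell\ll n$. By rows (d) and (e), both theorems fail without the absolute value, and the constant in (1) is then the best possible.

**Corollary 2.** *The product $\Pr(A)\,\mathbb E\,e^{c\,d_A(\sigma)^2}$ is unbounded over dimensions $m$ and symmetric sets $A$ if $c>1/4$. It is unbounded over dimensions and general sets if $c>1/8$.*

## 5 Conclusions

Symmetry improves the convex distance inequality on the uniform cube by exactly a factor of two. This determines the optimal constant for bounding a Rademacher supremum by any number of Monte-Carlo trials.

For bounding the ERA itself, we found the optimal constant without the absolute value, and the asymptotically optimal constant with it. For fixed $n$ and arbitrary $\delta$, we have only shown that the best constant lies in $[2,3]$. We conjecture that it is $2$.

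## A Proofs

Both couplings use the following *sequential sampler*. Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$. Given a law $\nu$ and an ordering of $[m]$, visit the indices in that order. At index $i$, let the *bias* $a_i$ be the conditional mean under $\nu$ of coordinate $i$, given the values already generated. Set $Y_i=1$ if $U_i\le a_i$, and $Y_i=-1$ otherwise. The bias $a_i$ is a function of the variables $U_j$ at earlier indices only.

**Lemma 4.** *The sampler has the following properties.*

1. *$Y\sim\nu$, and $\sum_i\mathbb E[a_i^2]\le2\mathsf H(\nu)$.*
2. *If $\nu$ is even, then $a_i$ and $-a_i$ have the same law.*
3. *Given $Y$, the $U_i$ are independent. Each $U_i$ is uniform on $[-1,a_i]$ if $Y_i=1$, and on $(a_i,1]$ if $Y_i=-1$.*

*Proof.* Given the earlier steps, $Y_i=1$ with probability $(1+a_i)/2$, so $Y\sim\nu$. The chain rule gives $\mathsf H(\nu)=\sum_i\mathbb E[h(a_i)]$, where

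$$h(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)\ge a^2/2 .$$

If $\nu$ is even, then $a_i$ is an odd function of the earlier coordinates of $Y$, whose joint law is even. This proves the second claim.

Finally, fixing a value of $Y$ fixes all the biases. The set of vectors $U$ producing that value is the product of the stated intervals, which proves the third claim. ∎

For $a,b\in[-1,1]$, define

$$\mathsf c(a,b)\doteq\frac{(b-a)_+^2}{2(1+b)}+\frac{(a-b)_+^2}{2(1-b)},$$

where $u_+\doteq\max(u,0)$ and $0/0\doteq0$.

**Lemma 5.** *It holds that $\mathsf c(a,b)+\mathsf c(-a,b)\le a^2+b^2$.*

*Proof.* The left side is even in $a$. It is also even in $b$, because $\mathsf c(-a,-b)=\mathsf c(a,b)$. So assume $a,b\ge0$.

If $a\le b$, the left side equals $(a^2+b^2)/(1+b)$. If $a>b$, it equals

$$\frac{(a-b)^2}{2(1-b)}+\frac{(a+b)^2}{2(1+b)}=a^2+b^2-\frac{b^2\,(2a-a^2-b^2)}{1-b^2},$$

and $a^2+b^2\le2a^2\le2a$. ∎

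**Proof of Lemma 1.** Generate $Y\sim\nu$ in the order $1,\dots,m$, with biases $a_i$. From the same $U$, generate $X\sim\eta$ in the order $m,\dots,1$, with biases $b_i$. Then $a_i$ is a function of $U_{<i}$ and $b_i$ is a function of $U_{>i}$. Hence $a_i$, $U_i$ and $b_i$ are independent.

Apply Lemma 4(3) to $X$. Given $X$ and $U_{<i}$, both biases are fixed, and $U_i$ is uniform on an interval of length $1+X_ib_i$, which is almost surely positive. The signs $X_i$ and $Y_i$ differ exactly when $U_i$ lies between the two biases. Therefore

$$\Pr(Y_i\ne X_i\mid X,U_{<i})=r_i\doteq\frac{(X_i(b_i-a_i))_+}{1+X_ib_i}.$$

So $p_i=\mathbb E[r_i\mid X]$, and Jensen's inequality gives $\mathbb E[p_i^2]\le\mathbb E[r_i^2]$.

To compute $\mathbb E[r_i^2]$, condition only on $(a_i,b_i)$. Since $U_i$ is independent of this pair, $X_i=\pm1$ with conditional probabilities $(1\pm b_i)/2$. Thus

$$\mathbb E[r_i^2\mid a_i,b_i]=\mathsf c(a_i,b_i).$$

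By independence and Lemma 4(2), the pairs $(a_i,b_i)$ and $(-a_i,b_i)$ have the same law. Lemma 5 now gives

$$\mathbb E[p_i^2]\le\tfrac12\,\mathbb E[\mathsf c(a_i,b_i)+\mathsf c(-a_i,b_i)]\le\tfrac12\,\mathbb E[a_i^2]+\tfrac12\,\mathbb E[b_i^2].$$

Sum over $i$ and apply Lemma 4(1) to both laws. ∎

**Proof of Theorem 1.** Since $\Phi$ is even and convex, it is bounded below by the finite number $\Phi(0)$. Hence $Q\Phi$ is finite everywhere. On the cube, take $\nu\propto e^{-\Phi}$, which is even, and $\eta\propto e^{Q\Phi}$. Couple them by Lemma 1.

Choose $y=\mathbb E[Y\mid X]$ in the definition of $Q\Phi(X)$. Convexity and (5) give

$$Q\Phi(X)\le\mathbb E[\Phi(Y)\mid X]+\sum_ip_i^2 .$$

Taking expectations yields $\mathbb E\,Q\Phi(X)-\mathbb E\,\Phi(Y)\le\mathsf H(\nu)+\mathsf H(\eta)$. By the choice of the two laws,

$$\mathsf H(\nu)=-\mathbb E\,\Phi(Y)-\ln\mathbb E\,e^{-\Phi(\sigma)},\qquad\mathsf H(\eta)=\mathbb E\,Q\Phi(X)-\ln\mathbb E\,e^{Q\Phi(\sigma)}.$$

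Substituting these identities proves (3).

For (4), let $\Phi$ be $0$ on the convex hull of $A$ and $+\infty$ elsewhere, so that $Q\Phi=d_A^2/4$. The only vertices of the cube in this hull are those of $A$, so $\mathbb E\,e^{-\Phi(\sigma)}=\Pr(A)$. ∎

**Proof of Lemma 2.** Let $\pi$ be a uniformly random ordering of $[m]$, independent of $U$. Generate $Y\sim\nu$ in the order $\pi$, with biases $a_i$. Set $X_i=1$ if $U_i\le0$, and $X_i=-1$ otherwise. Let $S_i$ be the set of indices preceding $i$ in $\pi$, and let the subscript $\setminus i$ denote removal of coordinate $i$.

The bias $a_i$ is a function of $(\pi,U_{S_i})$, so

$$\Pr(Y_i\ne X_i\mid\pi,U_{\setminus i},X_i)=(-X_ia_i)_+=\tfrac12(|a_i|-X_ia_i).$$

Let $G_i\doteq\mathbb E[\,|a_i|\mid X_{\setminus i}]$ and $B_i\doteq\mathbb E[a_i\mid X_{\setminus i}]$. Since $X_i$ is independent of $(a_i,X_{\setminus i})$, we have $p_i=\frac12(G_i-X_iB_i)$ and

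$$\mathbb E[p_i^2]=\tfrac14\big(\mathbb E[G_i^2]+\mathbb E[B_i^2]\big).\tag{6}$$

Jensen's inequality gives $\mathbb E[G_i^2]\le\mathbb E[a_i^2]$.

By evenness, $\mathbb E[B_i]=\mathbb E[a_i]=0$. The Walsh expansion $B_i=\sum_J\gamma_J\prod_{j\in J}X_j$ therefore involves only nonempty sets $J\subseteq[m]\setminus\{i\}$. Let

$$B_i'\doteq\mathbb E[B_i\mid\pi,U_{S_i}]=\sum_{J\subseteq S_i}\gamma_J\prod_{j\in J}X_j .$$

For each such $J$, we have $\Pr(J\subseteq S_i)=1/(|J|+1)\le1/2$. Since $\pi$ is independent of $X$, it follows that $\mathbb E[B_i'^2]\le\frac12\mathbb E[B_i^2]$. By the Cauchy–Schwarz inequality,

$$\mathbb E[B_i^2]=\mathbb E[a_iB_i]=\mathbb E[a_iB_i']\le\sqrt{\tfrac12\,\mathbb E[a_i^2]\,\mathbb E[B_i^2]} .$$

Hence $\mathbb E[B_i^2]\le\frac12\mathbb E[a_i^2]$, and (6) gives $\mathbb E[p_i^2]\le\frac38\mathbb E[a_i^2]$. Sum over $i$ and apply Lemma 4(1) conditionally on $\pi$. ∎

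In the next two proofs we assume $v>0$, since otherwise $\mathsf Z=0$.

**Proof of Theorem 2.** Take $\Phi=\lambda\mathsf Z$. The Lipschitz property gives

$$Q\Phi(s)\ge\lambda\mathsf Z(s)+\inf_{u\ge0}\Big\{\frac{u^2}4-\lambda\sqrt v\,u\Big\}=\lambda\mathsf Z(s)-\lambda^2v,$$

so (3) yields the first claim. By convexity of the exponential, $\mathbb E\,e^{-\lambda\hat{\mathsf R}^n_m}\le\mathbb E\,e^{-\lambda\mathsf Z(\sigma)}$. Independence and Markov's inequality then give

$$\Pr\big(\mathsf Z(\sigma)-\hat{\mathsf R}^n_m>t\big)\le e^{\lambda^2v-\lambda t}.$$

Choose $t=\sqrt{4v\ell}$ and $\lambda=t/(2v)$. ∎

**Proof of Theorem 3.** By scaling, assume $v=1$. Let $\xi\doteq\hat{\mathsf R}_m-\mathsf Z(\sigma)$ and $\psi(\lambda)\doteq\ln\mathbb E\,e^{\lambda\xi}$. For each $\lambda>0$, Chernoff's bound shows that, with probability at least $1-\delta$,

$$\hat{\mathsf R}_m-\hat{\mathsf R}^n_m\le\frac{\psi(\lambda)+\ell/n}{\lambda}.\tag{7}$$

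The two terms in the minimum are deterministic, so it suffices to prove each bound separately.

*First bound.* Apply Lemma 2 to the even law $\nu\propto e^{-\lambda\mathsf Z}$. Convexity, the Lipschitz property and (5) give

$$\mathbb E\,\mathsf Z(X)-\mathbb E\,\mathsf Z(Y)\le\mathbb E\,\|X-\mathbb E[Y\mid X]\|\le\sqrt{3\mathsf H(\nu)}.$$

By the choice of $\nu$,

$$\psi(\lambda)=\lambda\big(\mathbb E\,\mathsf Z(X)-\mathbb E\,\mathsf Z(Y)\big)-\mathsf H(\nu)\le\lambda\sqrt{3\mathsf H(\nu)}-\mathsf H(\nu)\le\tfrac34\lambda^2.\tag{8}$$

Taking $\lambda=\sqrt{4\ell/(3n)}$ in (7) gives the bound $\sqrt{3\ell/n}$.

*Second bound.* Now let $\lambda\doteq\sqrt{2\ell/n}$, so that the claimed bound is $\lambda+\lambda^2$. If $\lambda>1/4$, it exceeds $\sqrt{3/2}\,\lambda=\sqrt{3\ell/n}$, and we are done.

Assume $\lambda\le1/4$. We claim that, for every real $u$,

$$e^{\lambda u}\le1+\lambda u+\tfrac12\lambda^2u^2+\tfrac34\lambda^3(e^u-1-u).\tag{9}$$

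For $u\le0$, the first three terms already bound $e^{\lambda u}$, and the last is nonnegative. For $u>0$, the AM–GM inequality gives $u^3/6\le3u^2/8+u^4/48$. Hence

$$\sum_{j\ge3}\frac{(\lambda u)^j}{j!}\le\lambda^3\Big(\frac{u^3}6+\frac14\sum_{j\ge4}\frac{u^j}{j!}\Big)\le\frac34\lambda^3\sum_{j\ge2}\frac{u^j}{j!},$$

which proves (9).

We have $\mathbb E[\xi]=0$. Expanding the first claim of Thm. 2 to second order at zero gives $\mathbb E[\xi^2]\le1$. By (8), $\mathbb E[e^\xi]-1\le e^{3/4}-1<4/3$. Taking expectations in (9) with $u=\xi$ thus yields $\psi(\lambda)\le\lambda^2/2+\lambda^3$. The right side of (7) is then at most $\lambda+\lambda^2$. ∎

**Proof of Corollary 1.** Let $\mathcal G\doteq\{f-\mathbb E_{\mathcal D}[f]:f\in\mathcal F\}$, and let $z_i$ be the vector of values of $\mathcal G$ at $x_i$. Apply Thm. 2 to $\mathcal G$, conditionally on the sample.

Replace each $z_i$ by $z_i$ times the $i$-th coordinate of $\sigma$, and each $\sigma_j$ by its coordinatewise product with $\sigma$. By symmetry, the new vectors and signs have the same joint law as the original ones. The replacement leaves the MC-ERA and the raw wimpy variance unchanged, and the supremum deviation of the new vectors is $\mathsf Z(\sigma)$. Therefore, with probability at least $1-\delta$,

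$$\mathsf{SD}\le\hat{\mathsf R}^n_m(\mathcal G)+\sqrt{4\widehat{\mathsf W}^{\mathsf r}(\mathcal G)\,\ell/m}.$$

Each function of $\mathcal G$ differs from its empirical centralization by a constant of absolute value at most $\mathsf{SD}$. Hence

$$\hat{\mathsf R}^n_m(\mathcal G)\le\hat{\mathsf R}^n_m(\hat{\mathsf C}_{\boldsymbol x}(\mathcal F))+\beta\,\mathsf{SD},\qquad\widehat{\mathsf W}^{\mathsf r}(\mathcal G)\le\widehat{\mathsf W}(\mathcal F)+\mathsf{SD}^2 .$$

Substitute these bounds, use the subadditivity of the square root, and rearrange. ∎

**Proof of Lemma 3.** Let $D$ be the sum of the first $k$ coordinates of $\sigma$, and let $L\doteq2K-k$. Then $L/\sqrt k\to\infty$ and $K/k\to1/2$.

For $\mathcal A_k$, the set $S$ attaining $\mathsf Z^+$ contains as many as possible of the $(k+D)/2$ positive coordinates. Since also $\mathsf Z(\sigma)=\max(\mathsf Z^+(\sigma),\mathsf Z^+(-\sigma))$,

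$$m\mathsf Z^+(\sigma)=k-K+\min(D,L),\qquad m\mathsf Z(\sigma)=k-K+\min(|D|,L),\qquad m^2v=K.\tag{10}$$

For $\mathcal B_k$, let $N$ count the $i\in[k]$ for which coordinates $2i-1$ and $2i$ of $\sigma$ differ. Then $2N-k$ has the law of $D$, and

$$m\mathsf Z(\sigma)=2\min(N,K)=k+\min(2N-k,L),\qquad m^2v=2K.$$

The three limits follow from $D/\sqrt k\to g$. The normalized means converge as well, because $\mathbb E[D^2]=k$ gives uniform integrability.

The family $\mathcal B_k$ is already centralized. Centralizing $\mathcal A_k$ subtracts $K/m$ from every value. This changes $m^2v$ to $K(1-K/m)$. It changes $m\mathsf Z(\sigma)$ and $m\mathsf Z^+(\sigma)$ by at most $K/\sqrt m\le1$ in $L^1$, which is negligible compared with $\sqrt K$. In all cases $\hat q\le1$ and $m\sqrt v\to\infty$. ∎

**Proof of Theorem 4.** Use $\mathcal B_k$ for row (c), and the centralization of $\mathcal A_k$ for the other rows. By Lemma 3 and independence, $\Delta/\sqrt v$ converges in distribution to a continuous random variable $\Lambda$.

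In rows (c), (d) and (e), $\Lambda$ is a centered normal variable with variance $c_0/2$.

In rows (a) and (b), $\Lambda=\sqrt2(|g|-M)$, where $M\ge0$ is independent of $g$ and $\mathbb E[M]=\mathbb E|g|<1$. Markov's inequality gives $\Pr(M\le2)\ge1/2$, so $\Pr(\Lambda>t)\ge\Pr(g>2+t/\sqrt2)$ for $t\ge0$.

In every row, therefore,

$$\Pr\big(\Lambda>\sqrt{c\ell}\big)\ge\Pr\Big(g>2+\sqrt{2\ell c/c_0}\Big)=\delta^{\,c/c_0+o(1)}\qquad(\delta\to0).$$

This exceeds $\delta$ once $\delta$ is below a threshold depending only on $c/c_0$. Fix such a $\delta$. Since $\hat q/(m\sqrt v)\to0$, the probability in the statement converges to $\Pr(\Lambda>\sqrt{c\ell})$ as $k\to\infty$. Any sufficiently large $k$ works. ∎

**Proof of Corollary 2.** Use the convex, $\sqrt v$-Lipschitz functions $\mathsf Z$ and $\mathsf Z^+$ of $\mathcal A_k$, whose values on the cube are given by (10).

For the symmetric set $A=\{|D|\le\sqrt k\}$,

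$$d_A(\sigma)\ge\frac{(\mathsf Z(\sigma)-\max_A\mathsf Z)_+}{\sqrt v}\ge\frac{(\min(|D|,L)-\sqrt k)_+}{\sqrt K}.$$

The right side converges in distribution to $\sqrt2(|g|-1)_+$, and $\Pr(A)\to\Pr(|g|\le1)>0$. For $c>1/4$, we have $\mathbb E\,e^{2c(|g|-1)_+^2}=\infty$. Fatou's lemma gives the first claim.

For $A=\{D\le-t\sqrt k\}$ with $t>0$, the same argument with $\mathsf Z^+$ bounds $d_A(\sigma)$ below by a variable converging to $\sqrt2(g+t)_+$. Hence

$$\liminf_{k\to\infty}\ \Pr(A)\,\mathbb E\,e^{c\,d_A(\sigma)^2}\ge\Pr(g\ge t)^2\,e^{8ct^2}.$$

If $c>1/8$, the right side tends to infinity with $t$. ∎
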